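\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Diffusion Copulas with Time-Varying Transformations:\\ Identification from Two Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a scalar diffusion that is observed at a few dates, each time through a different unknown one-to-one transformation. Its drift, diffusion function and initial distribution are unknown, and it need not be stationary or recurrent. We show that two dates identify all these objects up to one common change of coordinate, unless the diffusion is a transformed Ornstein--Uhlenbeck or Cox--Ingersoll--Ross process. Outside these two families, a single bivariate copula therefore determines the whole process. Inside them, we describe all observationally equivalent structures. With three dates only the Ornstein--Uhlenbeck family remains exceptional. This strengthens the identification theorem of Bu, Hadri and Kristensen (2020), which requires a smooth, increasing and time-invariant transformation and assumes that the coefficients of the observed process are identified.
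\end{abstract}

\section{Introduction}

Many economic variables are measured on a scale that does not stay fixed. Tests are redesigned between the waves of a survey, and the wage paid for a given skill changes from year to year. When such a variable is modelled as a transformation of a latent process, a change in its distribution may come from the process or from the transformation. It is not obvious that data can separate the two.

Bu, Hadri and Kristensen (2020), henceforth BHK, treat the case of a fixed scale. They observe $Y_t=V(X_t)$ at discrete dates, where $X$ is a parametric diffusion and $V$ is an unknown increasing function. Their main identification result (Theorem 3.2) says that two such structures are observationally equivalent exactly when they differ by a change of the latent coordinate. Its proof applies It\^o's lemma to $V$, so $V$ has to be smooth and the same at all dates. The theorem also assumes that the drift and diffusion function of $Y$ can be recovered from the discrete sample. BHK justify this for stationary processes with a discrete spectrum and for high-frequency data, and they point to the lack of a result for nonstationary low-frequency data.

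We allow an arbitrary one-to-one transformation at each date and leave the diffusion nonparametric. The transformations at different dates are unrelated, so the marginal distributions alone say nothing about the dynamics, and there is no observed diffusion whose coefficients could serve as a starting point. We determine exactly when the conclusion of BHK still holds:
\begin{enumerate}
\item With two dates, it holds if and only if $X$ is not a transformation of an Ornstein--Uhlenbeck (OU) or Cox--Ingersoll--Ross (CIR) process.
\item With three or more dates, it holds if and only if $X$ is not a transformation of an OU process.
\item If the transformation is known to be the same at the first two dates, it always holds.
\end{enumerate}
The coefficients need only the smoothness assumed by BHK. Apart from non-explosion, we impose no condition on their growth or on the spectrum.

The proof rests on a rigidity property of the transition distribution function. Both of its partial derivatives are weighted symmetric kernels. A second representation of the data produces a map of the state space that is compatible with both symmetries. We show that iterating this map leads to a natural boundary, and that the behaviour of the two kernels there forces the map to be affine. An affine map other than the identity is possible only for the OU and CIR drifts.

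Section 2 sets out the model and relates it to earlier work. Section 3 states the identification results, and Section 4 concludes. Appendix A contains the proofs and Appendix B the supporting lemmas.

\section{Copula-Based Diffusions with Time-Varying Transformations}

\subsection{Framework}

The latent process lives on an open interval $\mathcal X$, possibly unbounded, and solves
\begin{equation}
dX_t=\mu_X(X_t)\,dt+\sigma_X(X_t)\,dW_t,\qquad X_0\sim\nu .
\end{equation}
For a fixed $\Delta>0$ and $n\ge1$, the observations are
\begin{equation}
Y_i=V_i(X_{i\Delta}),\qquad i=0,\dots,n .
\end{equation}
A \emph{structure} is a list $\cS=(\mathcal X,\mu_X,\sigma_X,\nu,V_0,\dots,V_n)$. The model consists of all structures that satisfy the following conditions.

\begin{description}
\item[Assumption 2.1.] (i) $\mu_X$ and $\sigma_X$ are of class $C^2$ and $\sigma_X>0$; (ii) $X$ does not reach an endpoint of $\mathcal X$ in finite time; (iii) $\nu$ has a Lebesgue density that is positive almost everywhere on $\mathcal X$.
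\item[Assumption 2.2.] Each $V_i:\mathcal X\to\R$ is Borel measurable and one-to-one.
\end{description}

Assumption 2.1(i) is the smoothness condition of BHK. Part (ii) is weaker than the recurrence maintained in their model. Part (iii) holds automatically if the process was started, in any way, before the first sampling date. It can therefore always be arranged by discarding one observation.

We say that $\tilde\cS$ is obtained from $\cS$ by a \emph{change of coordinate} if there is a single $C^2$ diffeomorphism $T:\mathcal X\to\tilde{\mathcal X}$ such that
\begin{equation}\label{coord}
\begin{gathered}
\tilde\mu_X\circ T=T'\mu_X+\tfrac12T''\sigma_X^2,\qquad \tilde\sigma_X\circ T=|T'|\sigma_X,\qquad \tilde\nu=\nu\circ T^{-1},\\
V_i=\tilde V_i\circ T\ \text{ a.e.},\qquad i=0,\dots,n .
\end{gathered}
\end{equation}
This only relabels the latent state and leaves the law of the data unchanged. The Lamperti transform $T(x)=\int^x dz/\sigma_X(z)$ brings any structure to the \emph{unit diffusion} form
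\begin{equation}\label{unit}
dX_t=b(X_t)\,dt+dW_t\quad\text{on } I=(x_l,x_r),\qquad b\in C^1(I).
\end{equation}
By \eqref{coord}, a change of coordinate between two unit diffusions has the form $T(x)=\pm x+a$.

\subsection{Examples}

The three examples in BHK turn out to have three different identification properties.

\medskip\noindent\textbf{Example 1: OU type.} We say that $X$ is of OU type if a change of coordinate brings it to \eqref{unit} with
\begin{equation}\label{OU}
I=\R,\qquad b(x)=c-\kappa x,\qquad c,\kappa\in\R .
\end{equation}
This includes Brownian motion with drift and the transient case $\kappa<0$.

\medskip\noindent\textbf{Example 2: CIR type.} We say that $X$ is of CIR type if a change of coordinate brings it to \eqref{unit} with
\begin{equation}\label{CIR}
I=(0,\infty),\qquad b(x)=\frac{d-1}{2x}-\kappa x,\qquad d\ge2,\quad\kappa\in\R .
\end{equation}
In this coordinate $Z=X^2$ is the square-root process $dZ_t=(d-2\kappa Z_t)\,dt+2\sqrt{Z_t}\,dW_t$.

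\medskip\noindent\textbf{Example 3: Nonlinear drift with constant elasticity of variance.} Here $\mathcal X=(0,\infty)$ and
\begin{equation}\label{NL}
dX_t=\Big(\sum_{j}\alpha_jX_t^j\Big)dt+\sigma X_t^\beta\,dW_t,
\end{equation}
where $j$ ranges over finitely many integers and the parameters satisfy Assumption 2.1(ii).

\subsection{Related Literature}

For a directly observed stationary process, Hansen and Scheinkman (1995) showed that reversibility removes the aliasing problem. Hansen, Scheinkman and Touzi (1998) recovered the coefficients of a scalar diffusion from its spectrum. Gobet, Hoffmann and Rei\ss{} (2004) and Nickl (2024) developed low-frequency estimation in one and several dimensions. These arguments treat the transition kernel as an operator from a function space to itself, which requires a common scale at the two dates. Once we have shown that a common scale is determined, we finish with the argument of Hansen and Scheinkman. We claim no new idea for that last step.

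Chen and Fan (2006) and BHK combine a parametric copula with one unknown marginal distribution or transformation. Wang et al.\ (2026) identify multivariate latent equations from two noise regimes, again with a fixed observation map. Guan et al.\ (2024) study the complementary problem, in which the marginal distributions of the state are observed and the dependence between dates is not.

The closest work on time-varying transformations is Bibbona, Sacerdote and Torre (2016, Theorem 4.1). They show that two diffusions are related by a monotone space-time transformation if and only if their copulas agree, up to a time change, at \emph{all} pairs of dates. We use one pair of dates and conclude that the transformation does not depend on time. The special position of the Wiener and CIR processes under space-time transformations is known from symmetry analysis; see Bluman (1980) and Kozlov (2010). The failures of identification in Examples 1 and 2 come from these classical transformations. Our contribution is the proof that no others occur, even though the two structures are required to agree at only two dates.

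\section{Identification}

We write $\cS\sim\tilde\cS$ if the two structures imply the same law of $(Y_0,\dots,Y_n)$. This law is what a short panel of independent units reveals. We call $\cS$ \emph{identified up to a change of coordinate} if every $\tilde\cS\sim\cS$ in the model satisfies \eqref{coord} for some $T$.

\begin{theorem}\label{main}
Consider the model given by Assumptions 2.1--2.2, with any fixed $\Delta>0$.
\begin{enumerate}
\item[(i)] If $n=1$, then $\cS$ is identified up to a change of coordinate if and only if $X$ is of neither OU nor CIR type.
\item[(ii)] If $n\ge2$, then $\cS$ is identified up to a change of coordinate if and only if $X$ is not of OU type.
\item[(iii)] In the submodel with $V_0=V_1$, every structure is identified up to a change of coordinate, for every $n\ge1$.
\end{enumerate}
\end{theorem}

Part (iii) contains the setting of BHK. A change of coordinate does not affect the drift and diffusion function of $V(X_t)$, so these are determined by the law of the discrete sample. In this sense their Assumption 3.1 always holds, without stationarity or a discrete spectrum.

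To read part (i) as a statement about copulas, let $G_t$ be the distribution function of $X_t$ and take $V_i=G_{i\Delta}$. The law of $(Y_0,Y_1)$ is then the copula of $(X_0,X_\Delta)$. Outside the two exceptional families, this one copula determines the law of $\{X_t:t\ge0\}$ up to a single increasing map. In particular it determines $G_\Delta\circ G_0^{-1}$. Ranks at two dates thus reveal how the latent distribution has moved, and separate this movement from the change in the measuring scale.

\subsection{Rigidity of the Transition Distribution}

Let $F(x,y)=\Pr(X_\Delta\le y\mid X_0=x)$. Lemma \ref{reduce} reduces observational equivalence to the equation in the following proposition, which is the core of the paper.

\begin{proposition}\label{rigid}
Let $X$ and $\tilde X$ be non-explosive unit diffusions with drifts $b\in C^1(I)$ and $\tilde b\in C^1(\tilde I)$. Let $\phi,\psi:I\to\tilde I$ be increasing $C^2$ diffeomorphisms with
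\begin{equation}\label{FF}
F(x,y)=\tilde F(\phi(x),\psi(y)),\qquad x,y\in I .
\end{equation}
\begin{enumerate}
\item[(i)] If $\phi=\psi$, then $\phi$ is a translation and $\tilde b\circ\phi=b$.
\item[(ii)] If $\phi\ne\psi$, then $\phi$ and $\psi$ are affine, and $X$ and $\tilde X$ are both of OU type or both of CIR type.
\end{enumerate}
\end{proposition}

\subsection{The Exceptional Models}

For the normal forms \eqref{OU} and \eqref{CIR}, with $c=0$ in the latter, put
\[
M(x)=e^{-\kappa\Delta}x+c\int_0^\Delta e^{-\kappa s}ds,\qquad \Sigma=\int_0^\Delta e^{-2\kappa s}ds .
\]

\begin{theorem}\label{except}
Let Assumptions 2.1--2.2 hold and let $X$ have the form \eqref{OU} or \eqref{CIR}. Then $\tilde\cS\sim\cS$ if and only if, after a change of coordinate in $\tilde\cS$:
\begin{enumerate}
\item[(a)] $\tilde X$ has the same normal form as $X$, with parameters $(\tilde\kappa,\tilde c)$ in the OU case and $(\tilde\kappa,d)$ in the CIR case;
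\item[(b)] there are increasing affine bijections $T_0,\dots,T_n$ of $I$ with $\tilde\nu=\nu\circ T_0^{-1}$, $V_i=\tilde V_i\circ T_i$ a.e.\ for all $i$, and
\begin{equation}\label{match}
(T_i')^2=\tilde\Sigma/\Sigma,\qquad T_i\circ M=\tilde M\circ T_{i-1},\qquad i=1,\dots,n .
\end{equation}
\end{enumerate}
\end{theorem}

Together, Theorems \ref{main} and \ref{except} describe every equivalence class in the model. The following consequences are derived in the proof of Theorem \ref{main}.

\medskip\noindent\textbf{Example 1 (continued).} With two dates, every value of $\kappa$ is compatible with the data. With three or more, $\kappa$ is identified and the $T_i$ are translations $x+a_i$. If $\kappa\ne0$ and both processes are centred, then $a_i=a_0e^{-\kappa i\Delta}$. If $\kappa=0$, then $a_i=a_0+(\tilde c-c)i\Delta$. Hence three dates identify the drift and diffusion function, up to a change of coordinate, for every process in the model except a transformed Brownian motion with constant drift.

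\medskip\noindent\textbf{Example 2 (continued).} Two dates identify $d$ and leave $\kappa$ unrestricted. Three dates identify the whole structure.

\subsection{Parametric Diffusions}

Suppose now that the unit diffusion form has drift $b(\cdot;\theta)$ on $I_\theta$, for $\theta\in\Theta$, and that the $V_i$ are strictly increasing and continuous. The only possible changes of coordinate are then translations, and Theorem \ref{main} gives the following.

\begin{corollary}
Let Assumption 2.1 hold. Suppose that the true process is not of OU type and, if $n=1$, not of CIR type. Then $(\theta,\nu,V_0,\dots,V_n)$ is identified if and only if there is no $(\tilde\theta,a)\neq(\theta,0)$ such that $I_{\tilde\theta}=I_\theta+a$ and $b(x+a;\tilde\theta)=b(x;\theta)$ for all $x\in I_\theta$.
\end{corollary}

This is the normalization used in the first identification scheme of BHK. Letting the transformation vary over time therefore requires no further restriction on the parameters.

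\medskip\noindent\textbf{Example 3 (continued).} For $\beta\ne1$, the process $X^{1-\beta}/(\sigma|1-\beta|)$ is a unit diffusion on $(0,\infty)$ with drift
\[
\sum_j\alpha_j^*x^{(j-\beta)/(1-\beta)}-\frac{\beta}{2(1-\beta)x},
\]
where $\alpha_j^*$ is a nonzero multiple of $\alpha_j$. For $\beta=1$, the process $\sigma^{-1}\log X$ has drift $\sigma^{-1}\sum_j\alpha_je^{(j-1)\sigma x}-\sigma/2$. So \eqref{NL} is of OU or CIR type only if $\alpha_j=0$ for all $j\notin\{1,2\beta-1\}$. In particular, two dates suffice for the usual interest rate specification with $\alpha_{-1}>0>\alpha_2$.

\section{Conclusion}

Time homogeneity of a latent diffusion is a strong enough restriction to replace a fixed scale of measurement. The only exceptions are the OU and CIR families, and a third date removes the second of these. Our results concern the population law. We have not studied estimation, which can be expected to become difficult near the exceptional families. Reflecting boundaries are not covered, and neither is the two-date problem with an initial law confined to part of the state space.

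\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Assiotis, T., N. O'Connell and J. Warren (2019). Interlacing diffusions. \emph{S\'eminaire de Probabilit\'es L}. arXiv:1607.07182.

Bibbona, E., L. Sacerdote and E. Torre (2016). A copula-based method to build diffusion models with prescribed marginal and serial dependence. \emph{Methodology and Computing in Applied Probability} 18. arXiv:1509.02319.

Bluman, G. W. (1980). On the transformation of diffusion processes into the Wiener process. \emph{SIAM Journal on Applied Mathematics} 39, 238--247.

Bu, R., K. Hadri and D. Kristensen (2020). Diffusion copulas: identification and estimation. arXiv:2005.03513.

Chen, X. and Y. Fan (2006). Estimation of copula-based semiparametric time series models. \emph{Journal of Econometrics} 130, 307--335.

Cox, J. T. and U. R\"osler (1984). A duality relation for entrance and exit laws for Markov processes. \emph{Stochastic Processes and their Applications} 16, 141--156.

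Gobet, E., M. Hoffmann and M. Rei\ss{} (2004). Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Annals of Statistics} 32, 2223--2253.

Guan, V., J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva and G. Schiebinger (2024). Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729.

Hansen, L. P. and J. A. Scheinkman (1995). Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 767--804.

Hansen, L. P., J. A. Scheinkman and N. Touzi (1998). Spectral methods for identifying scalar diffusions. \emph{Journal of Econometrics} 86, 1--32.

It\^o, K. and H. P. McKean (1965). \emph{Diffusion Processes and Their Sample Paths}. Springer.

Karlin, S. and J. McGregor (1959). Coincidence probabilities. \emph{Pacific Journal of Mathematics} 9, 1141--1164.

Kozlov, R. (2010). The group classification of a scalar stochastic differential equation. \emph{Journal of Physics A} 43, 055202.

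McKean, H. P. (1956). Elementary solutions for certain parabolic partial differential equations. \emph{Transactions of the American Mathematical Society} 82, 519--548.

Nickl, R. (2024). Consistent inference for diffusions from low frequency measurements. \emph{Annals of Statistics} 52. arXiv:2210.13008.

Wang, Y., W. Wang, H. Li, M. Gong and K. Zhang (2026). Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.

\endgroup

\appendix

\section{Proofs}

\subsection{Preliminaries}

Consider a unit diffusion with drift $b\in C^1(I)$, killed if it reaches an endpoint. Let $m(x)=\exp(2\int^xb)$ and $S(x,y)=\int_x^ydz/m(z)$. For $a\in I$, consider the integrals
\begin{equation}\label{feller}
\int_a^{x_r}S(z,x_r)m(z)\,dz,\qquad \int_a^{x_r}S(a,z)m(z)\,dz .
\end{equation}
The endpoint $x_r$ is \emph{natural} if both are infinite and \emph{entrance} if only the first is. The definitions for $x_l$ are analogous. By Feller's test, each endpoint of a non-explosive diffusion is natural or entrance. The \emph{dual} diffusion is the one with drift $-b$. Passing to the dual replaces $m$ by $1/m$ and exchanges the two integrals, so a natural endpoint stays natural.

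We use three classical facts. The first two allow killing at the endpoints, so they apply to the dual as well.

\begin{description}
\item[(F1)] (McKean, 1956; It\^o and McKean, 1965, Section 4.11.) The transition density is $k_t(x,y)m(y)$, where $k_t$ is symmetric, positive and jointly continuous, and has continuous derivatives $\partial_x^i\partial_y^jk_t$ for $i,j\le2$. The semigroup is $e^{-tH}$ for a self-adjoint $H\ge0$ on $L^2(m)$. The function $t\mapsto k_t(z,z)$ is nonincreasing and integrable near $0$.
\item[(F2)] (Karlin and McGregor, 1959.) If $x<x'$ and $y<y'$, then
\[
k_t(x,y)k_t(x',y')-k_t(x,y')k_t(x',y)>0 .
\]
The left side is the transition density, relative to $m\otimes m$, of two independent copies killed when they meet. It is strictly positive because the pair is a nondegenerate diffusion on a connected open set.
\item[(F3)] (Siegmund duality: Cox and R\"osler, 1984; Assiotis, O'Connell and Warren, 2019, Lemma 2.2 and equation (4).) Let $X$ be non-explosive, write $k=k_\Delta$, and let $\hat k$ be the corresponding kernel of the dual. Then
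\[
F_y(x,y)=k(x,y)m(y),\qquad F_x(x,y)=-\hat k(x,y)/m(x).
\]
\end{description}

Here subscripts $x$ and $y$ denote derivatives in the first and second argument. Define
\[
\xi=\partial_x\log k=\frac{F_{xy}}{F_y},\qquad \eta=\partial_y\log\hat k=\frac{F_{xy}}{F_x},\qquad \rho=-\frac{F_x}{F_y}=\frac{\hat k(x,y)}{k(x,y)m(x)m(y)} .
\]
The function $\rho$ is positive and symmetric. The functions $\xi_y$ and $\eta_x$ are symmetric, and by (F2) they are nonnegative with a positive integral over every rectangle. The definitions give
\begin{gather}
\xi(x,y)=-\rho(x,y)\eta(x,y),\label{basic}\\
\partial_x\log\rho(x,y)=\eta(y,x)-\xi(x,y)-2b(x).\label{drho}
\end{gather}

\subsection{Proof of Proposition \ref{rigid}}

\noindent\textbf{Part (i).} Differentiating \eqref{FF} in $y$ gives
\[
k(x,y)m(y)=\tilde k(\phi(x),\phi(y))\,\tilde m(\phi(y))\phi'(y).
\]
Both kernels are symmetric, so $(\tilde m\circ\phi)\phi'$ is a constant multiple of $m$. The semigroups of $X$ and $\phi^{-1}(\tilde X)$ are therefore self-adjoint on the same space $L^2(m)$. They agree at time $\Delta$, and hence at all times, because $e^{-tH}=(e^{-\Delta H})^{t/\Delta}$ by the spectral theorem. Comparing the generators on compactly supported $C^2$ functions gives $\phi'=1$ and $\tilde b\circ\phi=b$.

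\medskip\noindent\textbf{Part (ii).} Let $g=\psi^{-1}\circ\phi$. This is an increasing $C^2$ diffeomorphism of $I$ other than the identity. We write $gx$ for $g(x)$, and $g^i$, $i\in\mathbb Z$, for its iterates.

\medskip\noindent\emph{Step 1: Three identities.} Equation \eqref{FF} reads $F(x,gy)=\tilde F(\phi(x),\phi(y))$. Put
\[
w=\frac{(\tilde m\circ\phi)\phi'}{(m\circ g)g'},\qquad \hat w=\frac{m\phi'}{\tilde m\circ\phi},\qquad p=\frac{(\phi')^2}{g'} .
\]
Differentiating in $y$ and in $x$ and using (F3), we find that $k(x,gy)/w(y)$ and $\hat k(x,gy)/\hat w(x)$ equal the kernels of $\tilde X$ and of its dual at $(\phi(x),\phi(y))$. We also find that $p(y)\rho(x,gy)=\tilde\rho(\phi(x),\phi(y))\phi'(x)\phi'(y)$. All three expressions are therefore symmetric in $(x,y)$. Since $k$ and $\hat k$ are themselves symmetric,
\[
k(gx,y)w(y)=k(x,gy)w(x),\qquad \hat k(x,gy)\hat w(y)=\hat k(gx,y)\hat w(x).
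\]
Let $\delta_1=(\log w)'$ and $\delta_2=-(\log\hat w)'$. Logarithmic differentiation, and the symmetry of $\rho$, give
\begin{align}
g'(x)\,\xi(gx,y)&=\xi(x,gy)+\delta_1(x),\label{R1}\\
g'(y)\,\eta(x,gy)&=\eta(gx,y)+\delta_2(y),\label{R2}\\
p(x)\,\rho(gx,y)&=p(y)\,\rho(x,gy).\label{R3}
\end{align}

Let $J$ be a connected component of $\{x\in I:gx\ne x\}$. Then $g(J)=J$, and every orbit in $J$ is monotone and runs from one end of $J$ to the other.

\medskip\noindent\emph{Step 2: One end of $J$ is a natural endpoint of $I$.} For compact intervals $A,B\subset I$, let $Q(A,B)=\iint_{A\times B}\xi_y$. Differentiating \eqref{R1} in $y$ shows that $Q(gA,B)=Q(A,gB)$. Fix $x_0\in J$, let $x_i=g^ix_0$, and let $A_i$ be the interval between $x_i$ and $x_{i+1}$. Then $Q(A_{-i-1},A_i)=Q(A_{-1},A_0)>0$ for all $i$. Hence
\begin{equation}\label{cross}
\log\frac{k(x_{-N},x_0)\,k(x_0,x_N)}{k(x_{-N},x_N)\,k(x_0,x_0)}
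=\sum_{i,j=0}^{N-1}Q(A_{-i-1},A_j)\ge N\,Q(A_{-1},A_0)\to\infty .
\end{equation}
The numerator is bounded by Lemma \ref{passage}, so $k(x_{-N},x_N)\to0$.

Suppose that each end of $J$ is an interior point of $I$ or an entrance endpoint. If $x_r$ is entrance, then for all $x>z$ the hitting time $\tau_z$ satisfies
\[
E_x\tau_z\le2\int_z^{x_r}S(z,u)m(u)\,du ,
\]
and the right side tends to $0$ as $z\to x_r$. The same applies at $x_l$. So there is a compact interval in $I$ that is reached by time $\Delta/3$ with probability at least $1/2$, from every point of $J$. From that interval, the process stays in a slightly larger compact interval $K$ for time $\Delta/3$ with probability bounded away from zero. Thus $\Pr_x(X_{\Delta/3}\in K)\ge\varepsilon>0$ for all $x\in J$. The Chapman--Kolmogorov equation and symmetry now give $k\ge\varepsilon^2\min_{K\times K}k_{\Delta/3}>0$ on $J\times J$. This is a contradiction.

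\medskip\noindent\emph{Step 3: $\phi$ and $\psi$ are affine on $J$.} After reflecting both processes if necessary, the right end of $J$ is $x_r$, and $x_r$ is natural for $X$ and for its dual. By Lemma \ref{natural}, there are dense sets $D,\hat D\subset J$ such that $\xi(x,\cdot)$ and $\eta(\cdot,y)$ increase to $+\infty$ at $x_r$ whenever $x\in D$ and $y\in\hat D$.

Fix such $x$ and $y$, and put $x_i=g^ix$ and $y_j=g^jy$. Define two-sided sequences by $u_0=v_0=0$, $\Pi_0(z)=1$ and
\[
u_{i+1}=u_i-(g^i)'(x)\delta_1(x_i),\quad v_{j+1}=v_j-(g^j)'(y)\delta_2(y_j),\quad \Pi_{i+1}(z)=\Pi_i(z)p(g^iz).
\]
Note that $(u_i)$ depends only on $x$ and $(v_j)$ only on $y$. By \eqref{R1}--\eqref{R3}, each left side below takes the same value at $(i+1,j)$ and at $(i,j+1)$. It therefore depends only on $i+j$, which defines the right side:
\begin{gather*}
(g^i)'(x)\,\xi(x_i,y_j)+u_i=\xi_{i+j},\qquad (g^j)'(y)\,\eta(x_i,y_j)+v_j=\eta_{i+j},\\
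\Pi_i(x)\Pi_j(y)\,\rho(x_i,y_j)=\rho_{i+j}.
\end{gather*}
In particular $\xi_\ell=\xi(x,y_\ell)$ and $\eta_\ell=\eta(x_\ell,y)$. These two sequences are monotone, and they tend to $+\infty$ in the direction of $\ell$ in which the orbits approach $x_r$. Identity \eqref{basic} at $(x_i,y_j)$ becomes
\[
\alpha_i(\xi_{i+j}-u_i)=\beta_j\rho_{i+j}(v_j-\eta_{i+j}),\qquad
\alpha_i=\frac{\Pi_i(x)}{(g^i)'(x)},\quad \beta_j=\frac1{\Pi_j(y)(g^j)'(y)} .
\]
So Lemma \ref{sequence} applies. Using $\phi'=(\psi'\circ g)g'$, the ratio in that lemma is
\[
\vartheta=\frac{\alpha_0\beta_0}{\alpha_1\beta_1}=\frac{g'(x)}{p(x)}\,p(y)g'(y)=\frac{\phi'(y)^2}{\psi'(gx)^2}.
\]

By Lemma \ref{sequence}(iii), the sequence $(\vartheta^i)$ lies in a space of dimension at most three that depends only on $x$. Geometric sequences with different ratios are linearly independent. Holding $x$ fixed, we conclude that $\phi'$ takes at most three values on $\hat D$. By density and continuity, $\phi'$ is constant on $J$. Holding $y$ fixed shows in the same way that $\psi'$ is constant on $J$.

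We record two by-products, neither of which is affected by reflection. By Lemma \ref{sequence}(i), neither $\delta_1$ nor $\delta_2$ vanishes identically. Also, $\xi(x,\cdot)$ is unbounded for some $x$.

\medskip\noindent\emph{Step 4: $\phi$ and $\psi$ are affine on $I$.} On each component $J$, the map $g$ agrees with an affine map that is not the identity and fixes every finite end of $J$. So $J$ is $\R$ or a half-line. If $J\neq I$, then its finite end $x_*$ belongs to $I$ and $g'(x_*)\ne1$. Thus $x_*$ is an isolated fixed point and is an end of a second component, which must be the opposite half-line. Since $\phi$ and $\psi$ are $C^1$, they are then affine on $I=\R$.

In every case, $g'$ is a constant $\lambda>0$, and $I$ is either $\R$ or a half-line ending at the fixed point of the affine map $g$. Moreover $p$ is constant and $\delta_1,\delta_2\in C^1$. Equation \eqref{R3} becomes
\begin{equation}\label{R4}
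\rho(gx,y)=\rho(x,gy).
\end{equation}
Multiply \eqref{R2} by $-\lambda\rho(x,gy)$ and use \eqref{basic}, \eqref{R4} and \eqref{R1}. This gives
\begin{equation}\label{R5}
(\lambda^2-1)\,\xi(x,gy)=\delta_1(x)-\lambda\delta_2(y)\rho(x,gy).
\end{equation}
We now find $b$, distinguishing whether or not $\rho$ is a product of a function of $x$ and a function of $y$.

\medskip\noindent\emph{Step 5: The case where $\rho$ is not a product.} Since $\rho>0$, we have in this case
\begin{equation}\label{principle}
a_1(x)=a_2(y)\rho(x,gy)\ \text{ for all }x,y\quad\Longrightarrow\quad a_1\equiv a_2\equiv0 .
\end{equation}
As $\delta_2\not\equiv0$, equation \eqref{R5} shows that $\lambda\ne1$. After a translation we may assume that $gx=\lambda x$. By \eqref{R5} and \eqref{basic}, there are $C^1$ functions $u$ and $v$, neither identically zero, such that
\begin{equation}\label{uv}
\xi(x,y)=v(y)\rho(x,y)-u(x),\qquad \eta(x,y)=\frac{u(x)}{\rho(x,y)}-v(y).
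\end{equation}
Substituting these into \eqref{R1} and \eqref{R2}, and using \eqref{R4} and \eqref{principle}, gives
\begin{equation}\label{scale}
v(\lambda x)=\lambda v(x),\qquad u(\lambda x)=\lambda u(x).
\end{equation}
Let $r=u-v-2b$. By \eqref{drho}, \eqref{uv} and the symmetry of $\rho$,
\[
\rho_x=u(y)+r(x)\rho-v(y)\rho^2,\qquad \rho_y=u(x)+r(y)\rho-v(x)\rho^2 .
\]
With $e=v'+rv$ and $\hat e=u'-ru$, differentiation of \eqref{uv} then gives
\[
\xi_y=u(x)v(y)+e(y)\rho-v(x)v(y)\rho^2,\qquad
\eta_x=u(x)v(y)+\frac{\hat e(x)}{\rho}-\frac{u(x)u(y)}{\rho^2}.
\]
Both functions are symmetric. Writing $N(x,y)=u(y)v(x)-u(x)v(y)$, we obtain
\begin{equation}\label{ee}
e(y)-e(x)=N/\rho,\qquad \hat e(x)-\hat e(y)=N\rho .
\end{equation}

By \eqref{scale}, $N(x,\lambda y)=\lambda N(x,y)$. In particular $N(x,\lambda x)=0$, so \eqref{ee} gives $e(\lambda x)=e(x)$ and $\hat e(\lambda x)=\hat e(x)$. It follows that
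\[
N(x,y)^2=\{e(y)-e(x)\}\{\hat e(x)-\hat e(y)\}
\]
is unchanged when $y$ is replaced by $\lambda y$. It is also multiplied by $\lambda^2\ne1$. Hence $N\equiv0$.

Thus $u$ is a nonzero multiple of $v$, and $e$ and $\hat e$ are constant. So $v'+rv$ and $v'-rv$ are constant, and therefore $v'$ and $rv$ are constant. By \eqref{scale}, $v$ is a nonzero multiple of $x$. From $2b=u-v-r$ we get
\[
b(x)=c_1x+c_2/x,\qquad x\in I\setminus\{0\}.
\]
If $I=\R$, continuity forces $c_2=0$, and $X$ is of OU type. Otherwise $I=(0,\infty)$ up to reflection. Non-explosion then forces $c_2\ge1/2$, and $X$ is of CIR type.

\medskip\noindent\emph{Step 6: The case where $\rho$ is a product.} By symmetry, $\rho(x,y)=h(x)h(y)$ for a positive $h\in C^2$. By \eqref{R4}, $h\circ g=\chi h$ for a constant $\chi>0$. We first show that $h$ is constant.

Let $A'=h$ and $B'=1/h$. In the coordinates $(A(x),B(y))$, which range over a rectangle, the equation $F_x+h(x)h(y)F_y=0$ says that $F$ is constant along diagonals. So $F(x,y)=G(B(y)-A(x))$ for a $C^3$ function $G$ with $G'>0$, defined on the interval $E=B(I)-A(I)$. With $\Lambda=-G''/G'$,
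\begin{equation}\label{Lam}
\xi(x,y)=h(x)\Lambda(B(y)-A(x)),\qquad \xi_y(x,y)=\frac{h(x)}{h(y)}\Lambda'(B(y)-A(x)).
\end{equation}
Here $\Lambda'$ is nonnegative and not identically zero. Differentiating \eqref{R1} in $y$ gives $\xi_y(gx,y)=\xi_y(x,gy)$, that is,
\begin{equation}\label{tt}
\chi^2\Lambda'(t_1)=\Lambda'(t_2),\qquad t_1=B(y)-A(gx),\quad t_2=B(gy)-A(x).
\end{equation}
Each of $t_1$ and $t_2$ ranges over all of $E$. Up to additive constants, $A\circ g=\lambda\chi A$ and $B\circ g=(\lambda/\chi)B$. There are three cases.

\begin{itemize}
\item \emph{$\lambda\ne1$.} The affine map $(A(x),B(y))\mapsto(t_1,t_2)$ has determinant $1-\lambda^2\ne0$. So $t_2$ can be varied locally with $t_1$ fixed, and \eqref{tt} shows that $\Lambda'$ is a positive constant. The symmetry of $\xi_y$ in \eqref{Lam} then makes $h$ constant.

\item \emph{$\lambda=1$ and $\chi\ne1$.} Here $I=\R$ and $g$ is a translation. Choose the constants of integration so that $A\circ g=\chi A$ and $B\circ g=B/\chi$. Both $(\chi-1)A$ and $(1/\chi-1)B$ have the sign of $gx-x$. So $A$ and $B$ have opposite constant signs, and $|B(y)-A(x)|\ge|A(x)|>0$. Since $t_1=\chi t_2$, the interval $E$ is an open half-line ending at $0$. By \eqref{tt}, $t^2\Lambda'(t)$ is invariant under $t\mapsto\chi t$, so it is bounded on $E$. By \eqref{Lam}, $\xi(x,\cdot)$ is then bounded for every $x$. This contradicts Step 3, so this case does not occur.

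\item \emph{$\lambda=\chi=1$.} Now $h$ is periodic, $E=\R$, and $t_2-t_1$ is a nonzero constant. So $\Lambda'$ is periodic, and $\Lambda(t)=\Omega t+O(1)$ with $\Omega>0$. Integrating $\xi_y(x,y)=\xi_y(y,x)$ over $y\in[0,z]$ gives
\[
h(x)\,\Omega B(z)=\Omega A(z)/h(x)+O(1),\qquad z\to\infty .
\]
Hence $h(x)^2=\lim_{z\to\infty}A(z)/B(z)$, which does not depend on $x$.
\end{itemize}

So $\rho$ is a constant. Equations \eqref{basic} and \eqref{drho} give $2\rho b(x)=-\xi(y,x)-\rho\xi(x,y)$. Combining this with the same equation at $(y,x)$ yields
\[
(1-\rho^2)\,\xi(x,y)=2\rho^2b(x)-2\rho b(y).
\]
Therefore $-2\rho b'(y)=(1-\rho^2)\xi_y(x,y)$. The right side is symmetric, so $b'$ is constant. A unit diffusion with affine drift reaches any finite endpoint with positive probability. Hence $I=\R$, and $X$ is of OU type.

\medskip
We have shown that $X$ is of OU or CIR type. The same argument applied to $\phi^{-1}$ and $\psi^{-1}$ covers $\tilde X$. The two types agree because $\tilde I$ is an affine image of $I$. \qed

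\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{except}]
Suppose that $\tilde\cS\sim\cS$. Put $\tilde\cS$ in unit diffusion form and take $T_0,\dots,T_n$ from Lemma \ref{reduce}. In either case of Proposition \ref{rigid}, the $T_i$ are affine and $\tilde X$ is of the same type as $X$. After a translation, $\tilde X$ is in normal form. By both directions of Lemma \ref{reduce}, it remains to decide when $T_i$ carries the law of $X_\Delta$ given $X_0=x$ to the law of $\tilde X_\Delta$ given $\tilde X_0=T_{i-1}(x)$, for every $x$.

In the OU case the first law is $N(M(x),\Sigma)$, so the condition is exactly \eqref{match}.

In the CIR case $T_i(x)=q_ix$ with $q_i>0$. Given $X_0=x$, the variable $X_\Delta^2/\Sigma$ is noncentral chi-squared with $d$ degrees of freedom and noncentrality $M(x)^2/\Sigma$. So \eqref{match} and $\tilde d=d$ are sufficient. Conversely, equating the means and the variances of the squares gives
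\begin{align*}
q_i^2\{d\Sigma+M(x)^2\}&=\tilde d\tilde\Sigma+\tilde M(q_{i-1}x)^2,\\
q_i^4\{2d\Sigma^2+4\Sigma M(x)^2\}&=2\tilde d\tilde\Sigma^2+4\tilde\Sigma\tilde M(q_{i-1}x)^2 .
\end{align*}
The coefficients of $x^2$ give \eqref{match}, and the constant terms then give $\tilde d=d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\tilde\cS\sim\cS$, put both in unit diffusion form, and take $T_0,\dots,T_n$ from Lemma \ref{reduce}. Suppose first that $X$ is of neither OU nor CIR type. Proposition \ref{rigid}(ii) gives $T_{i-1}=T_i$ for every $i$, and Proposition \ref{rigid}(i) then gives \eqref{coord}.

For part (iii), the conditions $V_0=V_1$ and $\tilde V_0=\tilde V_1$ imply $T_0=T_1$, because $\tilde V_0$ is one-to-one. If $T_{i-1}=T_0$, then $\tilde F(T_0(x),T_i(y))=F(x,y)=\tilde F(T_0(x),T_0(y))$, so $T_i=T_0$. Thus all the $T_i$ coincide, and Proposition \ref{rigid}(i) again gives \eqref{coord}.

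Now let $X$ be of OU or CIR type, in normal form. If $n=1$, then for any $\tilde\kappa\in\R$ we can solve \eqref{match} by choosing $T_1$ with the required slope and setting $T_0=\tilde M^{-1}\circ T_1\circ M$. This defines an equivalent structure. A map $x\mapsto\pm x+a$ between normal forms preserves $\kappa$, so for $\tilde\kappa\ne\kappa$ this structure does not arise from a change of coordinate. This completes part (i).

If $n\ge2$, then \eqref{match} gives $T_1'=T_2'$ and $T_2'e^{-\kappa\Delta}=e^{-\tilde\kappa\Delta}T_1'$. Hence $\tilde\kappa=\kappa$, and all the $T_i$ have slope one. In the CIR case they are the identity, so \eqref{coord} holds. In the OU case $T_i(x)=x+a_i$, and \eqref{match} reduces to
\[
a_i=e^{-\kappa\Delta}a_{i-1}+(\tilde c-c)\int_0^\Delta e^{-\kappa s}ds .
\]
Taking $a_0=0$ and $\tilde c\ne c$ gives an equivalent structure with $T_0\ne T_1$. Since the $\tilde V_i$ are one-to-one, no single $T$ satisfies \eqref{coord}. This completes part (ii).
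\end{proof}

\section{Lemmas}

\begin{lemma}\label{reduce}
Let $\cS$ and $\tilde\cS$ satisfy Assumptions 2.1--2.2 and be in unit diffusion form. Then $\cS\sim\tilde\cS$ if and only if, possibly after the change of coordinate $x\mapsto-x$ in $\tilde\cS$, there are increasing $C^2$ diffeomorphisms $T_0,\dots,T_n:I\to\tilde I$ with $\tilde\nu=\nu\circ T_0^{-1}$, $V_i=\tilde V_i\circ T_i$ a.e.\ for all $i$, and
\begin{equation}\label{red}
F(x,y)=\tilde F(T_{i-1}(x),T_i(y)),\qquad x,y\in I,\quad i=1,\dots,n .
\end{equation}
\end{lemma}

\begin{proof}
Sufficiency follows from the Markov property. For necessity, note that the laws of $X_{i\Delta}$ and $\tilde X_{i\Delta}$ are equivalent to Lebesgue measure on $I$ and $\tilde I$. A one-to-one Borel map has a Borel range and a Borel inverse. So $T_i=\tilde V_i^{-1}\circ V_i$ is defined almost everywhere and is one-to-one, and $(T_i(X_{i\Delta}))_{i\le n}$ has the law of $(\tilde X_{i\Delta})_{i\le n}$.

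Write $(\phi,\psi)=(T_{i-1},T_i)$. The density of $(X_{(i-1)\Delta},X_{i\Delta})$ relative to the product of its marginals is $k(x,y)$ times a positive function of $y$. Such a density is preserved by one-to-one maps of the coordinates. Hence, almost everywhere, $\tilde k(\phi(x),\psi(y))$ equals $k(x,y)$ times a positive function of $y$. Comparing signs of $2\times2$ determinants by means of (F2), we get
\[
\operatorname{sgn}\frac{\phi(x')-\phi(x)}{x'-x}\cdot\operatorname{sgn}\frac{\psi(y')-\psi(y)}{y'-y}=1
\]
for almost all $(x,x',y,y')$. By Fubini's theorem, both factors are almost everywhere equal to one constant sign. This sign is the same for all $i$, and after a reflection it is $+1$.

Let $G_t$ and $\tilde G_t$ be the marginal distribution functions, which are continuous and strictly increasing. For almost every $x$,
\[
\tilde G_{i\Delta}(T_i(x))=\Pr\{T_i(X_{i\Delta})\le T_i(x)\}=G_{i\Delta}(x).
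\]
We may therefore replace $T_i$ by the increasing homeomorphism $\tilde G_{i\Delta}^{-1}\circ G_{i\Delta}$. Equality of the conditional laws and continuity give \eqref{red}. By (F1) and (F3), $F$ and $\tilde F$ are $C^2$ and their first partial derivatives never vanish. Fixing one argument in \eqref{red} and inverting in the other shows that each $T_i$ is a $C^2$ diffeomorphism.
\end{proof}

The next two lemmas concern a unit diffusion with $b\in C^1(I)$ that may be killed at the endpoints. Let $f_{x,z}$ be the density, possibly defective, of the hitting time of $z$ from $x$. With $*$ denoting convolution in time, the strong Markov property gives
\begin{equation}\label{first}
k_\cdot(x,y)=f_{x,z}*k_\cdot(z,y),\qquad x<z\le y .
\end{equation}

\begin{lemma}\label{passage}
Let $x'<a$ be points of $I$. There is a constant $C$ such that $f_{x,a}(s)\le Cs$ for all $x\le x'$ and $0<s\le\Delta$. Moreover, $k(\cdot,a)$ is bounded on $I$.
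\end{lemma}

\begin{proof}
Choose $x''<x'$ in $I$. Starting from $x'$, let $f^0$ be the density of the exit time from $(x'',a)$ on the event that the exit is through $a$. At the exit time $\tau$, the Girsanov density relative to Brownian motion is
\[
\exp\Big\{\int_{x'}^{X_\tau}b(z)\,dz-\frac12\int_0^\tau(b^2+b')(X_s)\,ds\Big\},
\]
which is bounded on $\{\tau\le\Delta\}$. Hence $f^0(s)\le C_1s^{-3/2}e^{-(a-x')^2/(2s)}\le C_2s$ on $(0,\Delta]$.

A passage from $x$ to $a$ consists of a passage to $x'$, some number of trips from $x'$ to $x''$ and back, and a final exit through $a$. Each trip occurs with probability at most some $q<1$. So $f_{x,a}$ is the convolution of $f^0$ with a measure of mass at most $1/(1-q)$, which proves the first claim.

By \eqref{first} and (F1), $k(x,a)\le C\Delta\int_0^\Delta k_s(a,a)\,ds<\infty$ for all $x\le x'$. The same argument applies to the right of $a$, and $k(\cdot,a)$ is continuous near $a$.
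\end{proof}

\begin{lemma}\label{natural}
If $x_r$ is natural, then for all $x$ in a dense subset of $I$, the function $\xi(x,y)=\partial_x\log k(x,y)$ increases to $+\infty$ as $y\to x_r$.
\end{lemma}

\begin{proof}
Fix $a\in I$. For $y>a$, let
\[
\Theta^y(s)=\int_a^yk_s(z,z)m(z)\,dz,\qquad L(y)=\int_0^\Delta\Theta^y(s)\,ds .
\]
We first check that $L(y)\to\infty$ as $y\to x_r$. This is a form of the classical fact that the resolvent has infinite trace at a natural boundary. Let $P^a_t$ be the semigroup of the process on $(a,x_r)$ killed at $a$, with kernel $k^a_t\le k_t$. Its Green function on the diagonal is
\[
\int_0^\infty k_t^a(z,z)\,dt=2S(a,z)\frac{S(z,x_r)}{S(a,x_r)},
\]
where the fraction is read as $1$ if $S(a,x_r)=\infty$. Since both integrals in \eqref{feller} are infinite, $\int_0^\infty\operatorname{tr}P^a_t\,dt=\infty$.

If $L$ were bounded, we would have $\int_0^\Delta\operatorname{tr}P_t^a\,dt<\infty$, and $P^a_\Delta$ would be of trace class. It has no eigenvalue $1$. Indeed, $P^a_\Delta1<1$ everywhere, so a nonzero $f=P_\Delta^af$ in $L^2(m)$ would satisfy $\int f^2m<\int(P^a_\Delta f^2)m\le\int f^2m$ by the Cauchy--Schwarz inequality. Thus $\|P^a_\Delta\|<1$, and $\operatorname{tr}P_t^a$ would decay exponentially. Its integral over $(0,\infty)$ would then be finite, a contradiction.

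Next, integrate the Chapman--Kolmogorov equation over the intermediate time:
\[
t\,k_t(a,y)=\int_I\{k_\cdot(a,z)*k_\cdot(z,y)\}(t)\,m(z)\,dz .
\]
For $a<z<y$, two applications of \eqref{first} give
\[
k_\cdot(a,z)*k_\cdot(z,y)=f_{a,z}*k_\cdot(z,z)*k_\cdot(z,y)=k_\cdot(z,z)*k_\cdot(a,y).
\]
Hence $\Delta\,k_\cdot(a,y)\ge\Theta^y*k_\cdot(a,y)$ on $(0,\Delta]$. Applying this twice,
\begin{equation}\label{twice}
\Delta^2k(a,y)\ge\{\Theta^y*\Theta^y*k_\cdot(a,y)\}(\Delta).
\end{equation}
Fix $y_0>a$. The function $\Theta^y(s)$ is nonincreasing in $s$ and increasing in $y$. So for $y\ge y_0$ and $s\le\Delta$,
\[
(\Theta^y*\Theta^y)(s)\ge\Theta^{y_0}(\Delta)\int_0^s\Theta^y(t)\,dt\ge\Theta^{y_0}(\Delta)\,\frac{s}{\Delta}\,L(y).
\]
Fix $x<a$. By Lemma \ref{passage}, the right side is at least $\varepsilon L(y)f_{x,a}(s)$, with $\varepsilon>0$ independent of $s$ and $y$. Then \eqref{twice} and \eqref{first} give $\Delta^2k(a,y)\ge\varepsilon L(y)k(x,y)$. Therefore
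\[
\int_x^a\xi(z,y)\,dz=\log\frac{k(a,y)}{k(x,y)}\to\infty\qquad\text{as }y\to x_r .
\]
This holds for all $x<a$ in $I$. So for each integer $N$, the open set $\{z:\sup_y\xi(z,y)>N\}$ is dense. By Baire's theorem the intersection of these sets is dense. Since $\xi(z,\cdot)$ is nondecreasing by (F2), the lemma follows.
\end{proof}

\begin{lemma}\label{sequence}
Let $(\alpha_i),(\beta_j),(\rho_\ell)$ be positive sequences and $(u_i),(v_j),(\xi_\ell),(\eta_\ell)$ real sequences, all indexed by $\mathbb Z$, with
\begin{equation}\label{seq}
\alpha_i(\xi_{i+j}-u_i)=\beta_j\rho_{i+j}(v_j-\eta_{i+j}),\qquad i,j\in\mathbb Z .
\end{equation}
Suppose that $(\xi_\ell)$ and $(\eta_\ell)$ are monotone, and that both tend to $+\infty$ as $\ell\to\infty$ or both do so as $\ell\to-\infty$. Then:
\begin{enumerate}
\item[(i)] $(u_i)$ and $(v_j)$ are unbounded;
\item[(ii)] $(\alpha_i)$ and $(\beta_j)$ are geometric;
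\item[(iii)] with $\vartheta=\alpha_0\beta_0/(\alpha_1\beta_1)$, the sequence $(\vartheta^i)$ is a linear combination of $(1)$, $(u_i)$ and $(u_{i+1})$, and also a linear combination of $(1)$, $(v_i)$ and $(v_{i+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypotheses are unchanged if $(\alpha,u,\xi)$ and $(\beta,v,\eta)$ are exchanged and $\rho$ is inverted. It is therefore enough to prove one half of each statement. For (i) and (ii) we may also reverse all indices, so we assume that $\xi$ and $\eta$ are nondecreasing.

(i) Take $i=0$. For large $j$ the left side of \eqref{seq} is positive, so $v_j>\eta_j$ and $v_j\to\infty$.

(ii) Let $s$ and $t$ range over a fixed finite set of integers, and let $\ell$ be so large that all $\xi_{\ell+t}$ are positive. Equation \eqref{seq} with $i=s+t$ and $j=\ell-s$ gives
\[
R^{(\ell)}_{s,t}:=\alpha_{s+t}\Big(1-\frac{u_{s+t}}{\xi_{\ell+t}}\Big)=\beta_{\ell-s}\,\frac{\rho_{\ell+t}}{\xi_{\ell+t}}\,(v_{\ell-s}-\eta_{\ell+t}).
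\]
The first expression shows that $R^{(\ell)}_{s,t}\to\alpha_{s+t}$ as $\ell\to\infty$. The second shows that $R^{(\ell)}$ has rank at most two. So all $3\times3$ minors of the matrix $(\alpha_{s+t})$ vanish, and the sequences $(\alpha_t)$, $(\alpha_{t+1})$ and $(\alpha_{t+2})$ are linearly dependent.

The minor of $R^{(\ell)}$ in rows $0,1$ and columns $t,t+1$ is a positive multiple of
\[
-(v_\ell-v_{\ell-1})(\eta_{\ell+t+1}-\eta_{\ell+t}).
\]
Since $v_\ell\to\infty$, we have $v_\ell>v_{\ell-1}$ for arbitrarily large $\ell$. Passing to the limit along these $\ell$ gives
\[
D_t:=\alpha_t\alpha_{t+2}-\alpha_{t+1}^2\le0\qquad\text{for all }t .
\]

Suppose that $\alpha$ is not geometric, so that some $D_t$ is negative. The linear dependence must then take the form $\alpha_{t+2}=c_1\alpha_{t+1}-c_2\alpha_t$, which implies $D_{t+1}=c_2D_t$ for all $t\in\mathbb Z$. It follows that $c_2>0$ and that every $D_t$ is negative. The ratios $q_t=\alpha_{t+1}/\alpha_t$ are therefore strictly decreasing. They satisfy $q_{t+1}=c_1-c_2/q_t$, so they lie between $c_2/c_1$ and $c_1$. Their limits at $\pm\infty$ are the two roots of $q^2-c_1q+c_2$, and each $q_t$ lies strictly between these roots. But then
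\[
q_{t+1}-q_t=-(q_t^2-c_1q_t+c_2)/q_t>0,
\]
a contradiction.

(iii) By (ii), $\beta_{\ell-i}\rho_\ell/\alpha_i=\vartheta^i\rho^*_\ell$ for a positive sequence $(\rho_\ell^*)$. So \eqref{seq} reads $(\xi_\ell-u_i)/\rho^*_\ell=\vartheta^i(v_{\ell-i}-\eta_\ell)$. Subtracting $\vartheta^{-1}$ times the same equation at $(i+1,\ell+1)$ gives
\[
\frac{\xi_\ell-u_i}{\rho^*_\ell}-\frac{\xi_{\ell+1}-u_{i+1}}{\vartheta\rho^*_{\ell+1}}=\vartheta^i(\eta_{\ell+1}-\eta_\ell),\qquad i\in\mathbb Z .
\]
Choosing $\ell$ with $\eta_{\ell+1}\ne\eta_\ell$ completes the proof.
\end{proof}

\end{document}
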